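\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks[4]

\begin{document}

\title{Anti-Jamming Games with Learning Users:\\ Equilibria and the Limits of Unpredictable Sweeping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A frequency hopping game between multiple users and a jammer that scans a fraction $1/T$ of the channels per slot is studied for users who can learn. The users have unlimited memory, choose their channels freely, and observe every scan after a delay of $\Delta$ slots. We construct a jamming strategy that no learning algorithm can exploit, and use it to solve the game in two regimes as the number of channels grows. For slow sensing and light load, the classical threshold hopping policy is optimal among all policies. For a single user, one jamming strategy enforces the classical value for all thresholds below $G$ if and only if $T\ge(G+1)^{G+1}/G^G$ and $\Delta\ge2G$. For fast sensing and many users, the equilibrium is different: the users trail the jammer. Under explicit conditions on the parameters, we determine the value of this game at every load $\lambda<1$. Each user is jammed once per $\mu$ slots on average, where $\mu^2=(T-\Delta)\mu+\lambda\Delta T$.
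\end{abstract}

\section{Introduction}\label{sec1}
A jammer that cannot cover the whole band of a wireless network has to search for the transmissions. Since changing channels is costly, users tend to remain where they are, and the jammer profits from not scanning a channel twice in a short time. However, this regularity is a weakness. A user who knows that a channel has just been scanned also knows that it is safe for a while.

The standard analysis of this conflict uses a Markov decision process (MDP) \cite{Wu,Hanawal,Im}. The user keeps track of how long it has occupied its channel, and either stays or hops to a random channel. Against a sweep, it is optimal to hop after $K^*+1$ slots for some threshold $K^*$ \cite{Wu}. Im and Lee \cite{Im} identified this policy and the sweep as an equilibrium and extended the analysis to multiple users. They also pointed out that users can eventually learn a fixed sweep. On the basis of simulations, they proposed a randomized jammer with memory $K^*+1$, and noted that a jammer seldom knows $K^*$. The users in that analysis do not learn, so it leaves open whether any jammer can hold learning users to the MDP value.

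Learning is central to other anti-jamming work. Deep reinforcement learning from the recorded spectrum avoids sweep jammers in simulations \cite{Liu}, and bandit methods give guarantees relative to a class of reference learners \cite{Chen}. These results do not bound what the best algorithm can achieve against the best jammer. In search theory, an evader who pays to move goes back to Norris \cite{Norris}. Kempe, Schulman, and Tamuz \cite{Kempe} found optimal patrols against a single attack by an opponent who does not observe the schedule. Lin \cite{Lin} showed that observing a suitably randomized patrol does not help a single attack of fixed duration. In our game the users return repeatedly, adapt their dwell times, and learn from one another. To our knowledge, its value has not been determined before.

In this paper, we keep the rewards of \cite{Im} and allow all history-dependent strategies on both sides. Our results are the following.
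\begin{itemize}
\item We introduce \emph{coin jamming}, which stores $G$ random bits per channel. For slow sensing and light load, it forms an approximate equilibrium with the $K^*$-staying policy. The error is explicit and does not depend on how long the users train (Theorem~\ref{thm1}). The jammer needs only an upper bound on $K^*$.
\item We find the exact limit of this phenomenon. For a single user, one jammer enforces the MDP value for all $K^*<G$ if and only if $T\ge(G+1)^{G+1}/G^G$ and $\Delta\ge2G$ (Theorem~\ref{thm3}). Even a jammer that knows the rewards fails if $\Delta<2K^*$ or $T\le2K^*$ (Theorem~\ref{thm2}).
\item For fast sensing and many cooperating users, we determine the long-run value in closed form at every load. It is attained by coin jamming and a new \emph{trailing policy} (Theorem~\ref{thm6}).
\end{itemize}

The scans of an unused channel under coin jamming follow Shearer's measure \cite{Shearer,Scott} when the coin bias is constant. Its representation by coin tosses is due to Mathieu and Temmel \cite{Mathieu}, following \cite{LSS}, and the constant $G^G/(G+1)^{G+1}$ is its known critical density. Shearer's threshold has also been used as an obstruction to finitely dependent colorings \cite{Holroyd,Gavoille}. What is new here is its role in the game, the adaptation of the process to detections and to a hard scanning budget, and the matching bounds.

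Section~\ref{sec2} defines the game, and Section~\ref{sec3} relates it to the MDP. Section~\ref{sec4} constructs the jammer. Sections~\ref{sec5} and~\ref{sec6} treat slow and fast sensing, and Section~\ref{sec7} concludes.

\section{Problem Statement}\label{sec2}
\subsection{User model}
There are $M$ channels, $n\le M$ users (sender-receiver pairs), and slots $t=0,1,\ldots$ At the end of each slot, a user stays or hops. A user who stays keeps its channel and transmits. On a channel that nobody keeps, a collision avoidance protocol lets at most one newcomer transmit, and a lone newcomer always transmits. The protocol runs separately on each channel, independently of the jammer. All other newcomers are \emph{inactive}.

A transmitting user is \emph{jammed} if its channel is scanned, and succeeds otherwise. Jammed and inactive users must hop. Let $J_t$, $I_t$, and $H_{t+1}$ indicate that a given user is jammed in slot $t$, is inactive in it, and hops at its end. As in \cite{Im}, its reward is
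\begin{align}
U_t=R-(R+L)J_t-RI_t-CH_{t+1},\label{eq:reward}
\end{align}
with communication reward $R>0$, jamming loss $L>0$, and hopping cost $C>0$. We write $D=R+L+C$.

A hop may lead to any channel, including the current one. The users may share their randomness and observations. When they decide where to be in slot $t$, they know all their earlier outcomes and all the channels scanned in each slot $u<t-\Delta$. Here $\Delta$ is the \emph{sensing delay}, and $\Delta=\infty$ means no sensing. A \emph{policy} $\pi$ is any rule based on this information. Let $\mathcal G_t$ denote this information together with the random seeds of the users and the protocol. It determines who transmits where in slot $t$.

Under the \emph{$K$-staying policy}, a user hops when it must or when it has spent $K+1$ slots on its channel. Its destinations are independent and uniform.

\subsection{Jammer model}
The jammer scans at most $m$ channels per slot, where $T=M/m\ge2$ is an integer. We write $p=1/T$. It learns which of the scanned channels carried a transmission. A \emph{jamming strategy} $\sigma$ is any rule based on these observations and on private randomness.

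\subsection{Equilibrium}
Discounting from slot $0$ would conceal whatever is learned late. We therefore let a policy specify a deterministic slot $t_0$, unknown to the jammer, at which its evaluation begins. The earlier slots are for training: they carry no reward, and users may be silent in them. All users hop into slot $t_0$ at no cost. The expected discounted sum of rewards (EDSR) is
\begin{align}
\bar U(\pi,\sigma)=\E\sum_{t\ge t_0}\gamma^{t-t_0}U_t,\qquad 0<\gamma<1,
\end{align}
averaged over the users. A pair $(\pi^*,\sigma^*)$ is an \emph{$\varepsilon$-equilibrium with value $v$} if, for all $\pi$ and $\sigma$,
\begin{align}
\bar U(\pi^*,\sigma)\ge v-\varepsilon,\qquad \bar U(\pi,\sigma^*)\le v+\varepsilon.\label{eq:equil}
\end{align}
Section~\ref{sec6} uses instead the long-run average of $\E U_t$ per user, with the lower limit in the first inequality and the upper limit in the second.

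\section{MDP Formulation}\label{sec3}
Let $p_j=1/(T-j)$ be the probability that a sweep finds a user who has survived $j$ slots, with $p_T=\infty$. Put $c=C/(\gamma(R+L))$, and let $\theta>p$ be the unique solution of
\begin{align}
\sum_{j=0}^{T-1}\gamma^j\big(\theta(1-jp)-p\big)^+=c.\label{eq:theta}
\end{align}
It increases continuously from $p$ to $\infty$ with $C$. Define $K^*$ and $V^*$ by
\begin{align}
p_{K^*}<\theta\le p_{K^*+1},\qquad V^*=\frac C\gamma+\frac{R-(R+L)\theta}{1-\gamma}.
\end{align}
A \emph{dwell} is the run of slots between two consecutive hops of a user. If it starts in slot $s\ge t_0$ and lasts $d$ slots, its \emph{gain} is
\begin{align}
g=\sum_{j<d}\gamma^j\Big(\theta-J_{s+j}-\frac{R}{R+L}I_{s+j}\Big)-c.\label{eq:gain}
\end{align}

\begin{lemma}\label{lem1}
For every user and every realization,
\begin{align}
\sum_{t\ge t_0}\gamma^{t-t_0}U_t=V^*+(R+L)\sum_{\rm dwells}\gamma^{s-t_0}g.\label{eq:decomp}
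\end{align}
Let $k=K^*+1$; if $\theta=p_{K^*+1}$, we may also take $k=K^*+2$. Suppose that a single user plans to dwell $k$ slots from slot $s$, and that its channel is next scanned in slot $s+\tau$. Then
\begin{align}
g=\sum_{j<k}f_j\,\big(p-\ind\{\tau=j\}\big),\quad f_j=\gamma^j+\theta\!\!\sum_{j<i<k}\!\gamma^i,\label{eq:f}
\end{align}
and $f_0>f_1>\cdots>f_{k-1}>0$.
\end{lemma}
\begin{proof}
The discounted hopping costs equal $(C/\gamma)(\sum_{\rm dwells}\gamma^{s-t_0}-1)$. Substituting this into \eqref{eq:reward} gives \eqref{eq:decomp}. Next, \eqref{eq:gain} reads $g=\theta\sum_{i<k}\gamma^i-c-\sum_{j<k}f_j\ind\{\tau=j\}$, and \eqref{eq:theta} says that $\theta\sum_{i<k}\gamma^i-c=p\sum_{j<k}f_j$. The monotonicity of $f_j$ is clear.
\end{proof}

If a single user hops uniformly, the scans up to its detection do not depend on the channel drawn, so $\Pr(\tau=j)\le p$. Hence each dwell of the $K^*$-staying policy has nonnegative expected gain, whatever the past and the jammer. Against a sweep, a plan of $k$ slots has expected gain $\sum_{j<k}\gamma^j(\theta(1-jp)-p)-c\le0$. Thus $K^*$ and $V^*$ are the optimal threshold and the EDSR of the single-user MDP of \cite{Im}.

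The next lemma tells the jammer what it has to achieve. Let $a_t$ be the number of slots of the current dwell that precede slot $t$.

\begin{lemma}\label{lem2}
Assume $(T-1)R\ge L$ and $K^*+1<T$. Suppose that, whenever a given user transmits in a slot $t\ge t_0$,
\begin{align}
\Pr(J_t=1\mid\mathcal G_t)\ge p_{\min(a_t,K^*+1)}-e_t,\label{eq:hazard}
\end{align}
where $e_t\ge0$ and $\E e_t\le\eta$. Then its EDSR is at most $V^*+D\eta/(1-\gamma)$.
\end{lemma}
\begin{proof}
Set $\psi(a)=0$ for $a>K^*$, and
\begin{align*}
\psi(a)=\theta-p_a+\gamma(1-p_a)\psi(a+1),\qquad a\le K^*.
\end{align*}
Backward induction shows that $\psi$ is nonnegative and nonincreasing, and \eqref{eq:theta} gives $\psi(0)=c$. Every slot of a dwell except possibly the last is a success. By telescoping, $g\le\sum_{j<d}\gamma^jb_{s+j}$, where
\begin{align*}
b_t={}&\theta-J_t-\frac{R}{R+L}I_t-\psi(a_t)\\
&+\gamma(1-J_t-I_t)\psi(a_t+1).
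\end{align*}
If the user is inactive, then $a_t=0$ and $b_t\le\theta-p-\psi(0)\le0$, because $R/(R+L)\ge p$. Otherwise, \eqref{eq:hazard} and $\theta\le p_{K^*+1}$ give $\E[b_t\mid\mathcal G_t]\le(1+\gamma c)e_t$. The claim follows from \eqref{eq:decomp} and $(R+L)(1+\gamma c)=D$.
\end{proof}

The assumption $(T-1)R\ge L$ says that transmitting on a random channel is no worse than being inactive.

\section{An unpredictable jamming strategy}\label{sec4}
For an integer $G\ge0$, let
\begin{align}
T_G=(G+1)^{G+1}/G^G,\qquad T_0=1.
\end{align}
Note that $eG\le T_G\le e(G+1)$. As $h$ increases from $0$ to $1/(G+1)$, the quantity $\rho=h(1-h)^G$ increases from $0$ to $1/T_G$. Fix such an $h$ with $0<h<1$. Let $m'=m-5\sqrt{M\ln M}$, and assume $m'>0$.

\emph{Coin jamming} with parameters $(G,h)$ works as follows. Let $F_t$ be the number of transmissions jammed in slots $t-G,\ldots,t-1$. Define $h_t=h$ for $t<0$, and for $t\ge0$,
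\begin{align}
\rho_t=\min\Big\{\rho,\frac{m'}{M+F_t}\Big\},\quad h_t=\frac{\rho_t}{\prod_{i=1}^G(1-h_{t-i})}.\label{eq:bias}
\end{align}
By induction, $h_t\le h$. A coin for slot $u$ always shows heads with probability $h_u$. Each channel stores coins for the last $G$ slots, initially tossed independently. In slot $t$, the jammer does the following.
\begin{itemize}
\item It tosses a new coin for each channel. The channel is a \emph{candidate} if this coin shows heads and its $G$ stored coins show tails. The new coin then replaces the oldest one.
\item If there are at most $m$ candidates, it scans them. On each channel where it finds a transmission, it re-tosses all stored coins.
\item Otherwise the slot is an \emph{overflow}. It scans nothing and re-tosses the stored coins of all channels.
\end{itemize}
Thus a channel found empty is left alone for $G$ slots unless an overflow occurs, whereas a jammed channel gets no such pause.

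The first lemma bounds what the users can infer. Let $\mathcal D_t$ consist of $\mathcal G_t$ and the list of overflows before slot $t$. The \emph{current run} of a channel is the sequence of its coins starting with those most recently re-tossed, or with the initial ones.

\begin{lemma}\label{lem3}
Fix a policy, a slot $t$, and a channel $b$. Condition on $\mathcal D_t$ and on all coins tossed before slot $t$ outside the current run of $b$.
\begin{enumerate}
\item If $j\le\min(G,\Delta)$, the last $j$ stored coins of $b$ are all tails with probability at least $\prod_{i=1}^j(1-h_{t-i})$.
\item Let $a\le G$ and $\Delta\ge G+a$. If each of the last $a$ slots had no overflow and a successful transmission on $b$, then $b$ is a candidate in slot $t$ with probability at least $\rho_t/(1-\sum_{i=1}^a\rho_{t-i})$.
\end{enumerate}
\end{lemma}
\begin{proof}
The data $\mathcal D_t$ determine all biases up to $h_t$ and all re-tosses. In particular, they determine the first slot $s$ governed by the current run. For $u\ge s$, let $Z_u$ indicate that $b$ is a candidate in slot $u$. Let $W$ be the set of slots $u\in[\max(s,t-\Delta),t-1]$ in which a user transmitted on $b$ or exactly $m$ other channels were candidates.

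The values of the run that are consistent with the conditioning form the event
\begin{align*}
A=\{&Z_u\text{ has its observed value for }s\le u<t-\Delta,\\
&Z_u=0\text{ for }u\in W\}.
\end{align*}
These constraints are necessary, since no detection on $b$ and no overflow occurred in slots $s,\ldots,t-1$. They are sufficient, since any other $Z_u$ causes neither a detection nor an overflow and has not yet been observed. The probability of each consistent outcome is a product of coin probabilities fixed by $\mathcal D_t$. Hence the run has the law of independent coins conditioned on $A$. Below, $\Pr$ refers to these independent coins.

For the first claim, let $B$ be the event that the last $j$ coins are tails. It implies the constraints of $A$ in slots $u\ge t-j$, and is independent of the earlier ones. Hence $\Pr(B\cap A)\ge\Pr(B)\Pr(A)$.

For the second claim, we have $s\le t-a$. Obtain $A'$ from $A$ by dropping the constraints in the last $a$ slots, and let $t-a\le u\le t$. All constraints of $A'$ in slots $v\ge u-G$ have the form $Z_v=0$, because $u-G\ge t-\Delta$. The event $Z_u=1$ implies them and is independent of the earlier constraints. Hence $\Pr(Z_u=1\mid A')\ge\Pr(Z_u=1)=\rho_u$. These $a+1$ events are disjoint because $a\le G$. Therefore
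\begin{align*}
\Pr(Z_t=1\mid A)=\frac{\Pr(Z_t=1\mid A')}{1-\sum_{i=1}^a\Pr(Z_{t-i}=1\mid A')},
\end{align*}
which gives the claim.
\end{proof}

The second lemma shows that the scanning budget is rarely exceeded.

\begin{lemma}\label{lem4}
For every policy, a given slot $t$ is an overflow with probability at most $(2G+1)M^{-4}$.
\end{lemma}
\begin{proof}
For $\max(0,t-G)\le u\le t$, call a channel \emph{ready} at $u$ if, at the start of slot $u$, its coins for slots $t-G,\ldots,u-1$ are all tails. Let $N_u$ count the ready channels, and put
\begin{align}
\Pi_u=\prod_{v=t-G}^{u-1}(1-h_v).\label{eq:Pi}
\end{align}
The first $N_u$ is $\mathrm{Bin}(M,\Pi_u)$, and equals $M$ if $t\ge G$. Let $N^J_u$ users be jammed in slot $u$. Their channels have just shown heads. So $N_{u+1}$ is the sum of a $\mathrm{Bin}(N_u,1-h_u)$ variable, from the new coins, and a $\mathrm{Bin}(N^J_u,\Pi_{u+1})$ variable, from the re-tosses. After an overflow it is instead $\mathrm{Bin}(M,\Pi_{u+1})$. The number of candidates in slot $t$ is $\mathrm{Bin}(N_t,h_t)$. Each of these laws is conditional on all earlier tosses.

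At most $2G+1$ nonconstant binomial variables are involved. By Hoeffding's inequality, each exceeds its conditional mean by more than $w=\sqrt{2M\ln M}$ with probability at most $M^{-4}$. If none does, induction gives $N_t\le\Pi_t(M+F_t)+2Gw$. The number of candidates is then at most
\begin{align*}
\rho_t(M+F_t)+(2Gh+1)w\le m'+3w\le m,
\end{align*}
so there is no overflow.
\end{proof}

\begin{remark}
The $G$-memory jammer of \cite{Im} ignores detections and scans each channel with probability $p$ in each slot. A single user who always returns to one channel therefore earns $R-pD$ per slot, as it would against random jamming. The re-tosses prevent this.
\end{remark}

\section{Equilibrium in slow-sensing environment}\label{sec5}
We first show that learning gives the users essentially nothing against coin jamming.

\begin{theorem}\label{thm1}
Let $K^*<G$, $T\ge T_G$, and $\Delta\ge G+K^*+1$. Assume $(T-1)R\ge L$, $n\le m$, and $m'>0$. Then the $K^*$-staying policy and coin jamming with $h(1-h)^G=p$ form an $\varepsilon$-equilibrium with value $V^*$, where
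\begin{align}
\varepsilon=\frac{D}{1-\gamma}\cdot\frac{8n+13\sqrt{M\ln M}}{M}.
\end{align}
\end{theorem}
\begin{proof}
Consider any policy against coin jamming. Since $F_t\le nG$, we have $\rho_t\ge\underline\rho:=m'/(M+nG)$. Since $Gp\le1/e$, for $a\le G$,
\begin{align*}
p_a-\frac{\underline\rho}{1-a\underline\rho}\le\frac{p-\underline\rho}{(1-1/e)^2}\le\frac{5\sqrt{M\ln M}+n/e}{(1-1/e)^2M}.
\end{align*}
Apply the second part of Lemma~\ref{lem3} to the channel of a transmitting user, with $a=\min(a_t,K^*+1)$. This gives \eqref{eq:hazard}, where $e_t$ is the last bound plus the conditional probability of an overflow in slots $t-G,\ldots,t$. By Lemma~\ref{lem4}, $\E e_t\le(n+13\sqrt{M\ln M})/M$. Lemma~\ref{lem2} now gives the second inequality of \eqref{eq:equil}.

Next, let all users follow the $K^*$-staying policy against any jammer. Put $k=K^*+1\le T/e$, so that $\theta k\le k/(T-k)\le1$. Condition on the history before a dwell, and let $b$ be its uniformly drawn channel. Consider the system from which this user is removed at the start of the dwell. It is independent of $b$. Its scans and user positions agree with the real ones up to the first slot in which $b$ is scanned or visited by another user.

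Let $g_0$ be the gain \eqref{eq:f} computed from the scans of this system, so that $\E g_0\ge0$. The first visit to $b$ occurs at offset $j$ with probability at most $n/M$. In that case $g$ and $g_0$ share their first $j$ terms, and $g\ge g_0-(1+\theta k)\gamma^j\ge g_0-2\gamma^j$. Without a visit, $g=g_0$. For $j<k$, the length $d$ of the dwell satisfies $\Pr(d>j)\ge1-j(m+n)/M\ge1-2/e>1/4$. Hence
\begin{align*}
\E g\ge-\frac{2n}M\sum_{j<k}\gamma^j\ge-\frac{8n}M\,\E\sum_{j<d}\gamma^j.
\end{align*}
Summing over the dwells in \eqref{eq:decomp} gives $\bar U\ge V^*-8n(R+L)/((1-\gamma)M)$.
\end{proof}

For fixed $T$ and $n=o(M)$, the error vanishes as $M\to\infty$. The jammer does not use $n$, $R$, $L$, $C$, or $\gamma$, and the users need neither sensing nor coordination.

We now show that conditions of this kind are necessary. In the rest of this section, let $n=1$ and fix $T,\Delta,R,L,\gamma$. Call a set $\mathcal C$ of hopping costs \emph{enforceable} if, for every $\delta>0$, there are an $M$ and one jamming strategy $\sigma$ with $\bar U(\pi,\sigma)\le V^*+\delta$ for all $\pi$ and all $C\in\mathcal C$. If $\mathcal C$ is not enforceable, then for every $M$ and every jammer, the user can beat $V^*$ by a fixed margin at some cost in $\mathcal C$.

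For a binary sequence $(\xi_u)_{u\in\mathbb Z}$, a \emph{test} at slot $t$ consists of:
\begin{itemize}
\item an event $A=B\cap\{\xi_u=0\text{ for }u\in W\}$, where $W$ is a finite set of slots before $t$, and $B$ depends on finitely many $\xi_u$ with $u<t-\Delta$;
\item a bounded length $\kappa\ge1$, where each event $\{\kappa>j\}$ depends on finitely many $\xi_u$ with $u<t+j-\Delta$.
\end{itemize}
Its gain $g$ is that of a dwell that starts at $t$, is planned for $\kappa$ slots, and is jammed in the first of these slots with $\xi_u=1$, if there is one.

\begin{lemma}\label{lem5}
If $\mathcal C$ is enforceable, there is a stationary binary process $\xi$ with $\E\xi_0\le p$ such that $\E[g\ind_A]\le0$ for every test and every $C\in\mathcal C$.
\end{lemma}
\begin{proof}
Take $\sigma$ for a given $\delta$, and let $b$ be a uniformly random channel. Let $\xi_u$ indicate that $\sigma$ scans $b$ in slot $u$ when it never detects a transmission, with $\xi_u=0$ for $u<0$. Then $\E\xi_u\le p$.

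Take a test that involves only nonnegative slots, and set $t_0=t$. During training, the user transmits on $b$ in the slots of $W$ and is otherwise silent. Until it is jammed, the real scans of $b$ are given by $\xi$. It therefore knows at $t$ whether $A$ holds, and it can implement $\kappa$. On $A$, it performs the dwell of the test on $b$. All its other dwells follow the $K^*$-staying policy and have nonnegative expected gain. By \eqref{eq:decomp}, $(R+L)\E[g\ind_A]\le\delta$.

This holds for all sufficiently late shifts of any test. Average the law of $\xi$ over its first $N$ shifts, and take subsequential weak limits, first as $N\to\infty$ and then as $\delta\to0$. The limit is stationary. The inequalities persist because each involves finitely many coordinates.
\end{proof}

\begin{theorem}\label{thm2}
If a single cost $C$ is enforceable, then $T\ge2K^*+1$ and $\Delta\ge2K^*$.
\end{theorem}
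\begin{proof}
Write $K=K^*$ and $k=K+1$, and take $\xi$ from Lemma~\ref{lem5}. Apply \eqref{eq:f} to the test with $\kappa=k$ and $A$ the sure event. Since $\Pr(\tau=j)\le p$, we get $\Pr(\tau=j)=p$ for all $j\le K$. Thus this test has expected gain zero, $\E\xi_0=p$, and two ones of $\xi$ are never within distance $K$. Every test with $\kappa=k$ now reads
\begin{align}
\sum_{j<k}f_j\,\E[(\xi_{t+j}-p)\ind_A]\ge0.\label{eq:test}
\end{align}

We invert this convolution by the Enestr\"om--Kakeya device. Let $f(w)=\sum_{j<k}f_jw^j$, and let $z\in(0,1)$ be at least every ratio $f_j/f_{j-1}$. All nonconstant coefficients of $(1-zw)f(w)$ are nonpositive, so its reciprocal $\sum_i\nu_iw^i$ has nonnegative coefficients. They satisfy $\sum_jf_j\nu_{i-j}=z^i$, and hence are summable. For a bounded sequence $x$, weighting by $\nu$ gives
\begin{align}
\sum_{j<k}f_jx_{u+j}\ge0\ \ \forall u\ge s\ \ \Longrightarrow\ \ \sum_{i\ge0}z^ix_{s+i}\ge0.\label{eq:invert}
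\end{align}

We first bound $T$. Let $r_s=\mathrm{Cov}(\xi_0,\xi_s)$, so that $r_0=p(1-p)$ and $r_1=\cdots=r_K=-p^2$. Taking $A=\{\xi_0=0\}$ in \eqref{eq:test} and applying \eqref{eq:invert} to $-r$ gives $\sum_{s>K}z^sr_s\le0$. The sum $r_0+2\sum_{s\ge1}z^sr_s$ is nonnegative, being the integral of the Poisson kernel against the spectral measure of $\xi$. Letting $z\to1$ gives $p(1-p)\ge2Kp^2$, that is, $T\ge2K+1$.

We next bound $\Delta$, which we may assume finite. Let $\mathcal F_0=\sigma(\xi_u:u\le0)$ and $x_s=\E[\xi_s\mid\mathcal F_0]-p$. For $t>\Delta$, \eqref{eq:test} holds for all $A\in\mathcal F_0$ by approximation. Hence $\sum_jf_jx_{t+j}$ is nonnegative with mean zero, and so it vanishes almost surely. By \eqref{eq:invert} for $\pm x$, we have $\sum_iz^ix_{t+i}=0$ for all $t>\Delta$. Comparing $t$ with $t+1$ gives
\begin{align}
x_t=0\qquad\text{for }t>\Delta.\label{eq:zero}
\end{align}
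Put $X_s=\sum_{u\ge s}x_u$.

Consider a dwell that starts in slot $\Delta+1-j$, where $j\le k$. The decision to remain for slot $\Delta+1$ may depend on $\mathcal F_0$. Given $\mathcal F_0$, the user survives the first $j$ slots with probability $Q_j=1-jp-X_{\Delta+1-j}$. By \eqref{eq:zero}, slot $\Delta+1$ contributes $\gamma^j(\theta Q_j-p)$ to the conditional expected gain if $j=K$, and at least this much if $j=k$.

The plan $\kappa=k$ has expected gain zero. Neither adding a slot to it nor dropping its last slot on an event of $\mathcal F_0$ can help. Hence $\theta Q_k\le p$ and, if $K\ge1$, $\theta Q_K\ge p$. Let $\beta=1-Kp-p/\theta$, which is positive because $\theta>p_K$. We obtain
\begin{align}
X_s&\ge\beta-p&&\text{for }s\ge\Delta-K,\label{eq:lower}\\
X_s&\le\beta&&\text{for }s\ge\Delta-K+1,\ K\ge1.\label{eq:upper}
\end{align}
For the smallest $s$, these restate the bounds on $Q_k$ and $Q_K$. For larger $s$, shift those bounds forward in time, condition on $\mathcal F_0$, and use \eqref{eq:zero}.

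Suppose $\Delta<2K$. On the event $\xi_0=1$ we have $x_1=\cdots=x_K=-p$, so $\Delta\ge K$ by \eqref{eq:zero}. If $\Delta=K$, then $X_K=-p$ on this event, contrary to \eqref{eq:lower}. If $K<\Delta<2K$, then $K\ge2$ and $X_{K-1}-X_{K+1}=-2p$ on this event. But \eqref{eq:lower} and \eqref{eq:upper} show that this difference is at least $-p$.
\end{proof}

\begin{remark}
Assume $(T-1)R\ge L$ and $T\ge e(\Delta/2+1)$. Theorems~\ref{thm1} and~\ref{thm2} then decide enforceability for all but one value of $K^*$: it holds if $K^*\le\Delta/2-1$ and fails if $K^*>\Delta/2$. Separately, the parameters $T=20$, $R=C=5$, $L=20$, and $\gamma=0.9$, used in \cite{Im}, give $K^*=10$. For them, no jammer holds a single learning user to the MDP value, even without sensing.
\end{remark}

For a jammer that knows only an upper bound on $K^*$, the conditions are exact. For $1\le G<T$, let $C_G$ be the cost at which $\theta=p_G$, so that $K^*<G$ precisely when $C\le C_G$.

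\begin{theorem}\label{thm3}
Assume $(T-1)R\ge L$. The set $(0,C_G]$ is enforceable if and only if
\begin{align}
T\ge\frac{(G+1)^{G+1}}{G^G}\qquad\text{and}\qquad\Delta\ge2G.
\end{align}
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm1} as $M\to\infty$. For necessity, take $\xi$ from Lemma~\ref{lem5} and use the proof of Theorem~\ref{thm2} with $C=C_G$, so that $K=G-1$ and $\beta=p$. Here \eqref{eq:f} also holds for $k=G+1$. Hence two ones of $\xi$ are never within distance $G$.

If $\Delta$ is finite, \eqref{eq:lower} gives $X_s\ge0$ for $s>\Delta-G$. These variables have mean zero, so they vanish, and $x_s=0$ for $s>\Delta-G$. Since $x_G=-p$ when $\xi_0=1$, we get $\Delta\ge2G$.

Next take $C$ so small that $K^*=0$. Then \eqref{eq:test} says that $\Pr(\xi_t=1,A)\ge p\Pr(A)$. Let $q_a=\Pr(\xi_1=\cdots=\xi_a=0)$, with $q_a=1$ for $a\le0$. For $a\ge0$,
\begin{align*}
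q_a-q_{a+1}&=\Pr(\xi_1=\cdots=\xi_{a-G}=0,\ \xi_{a+1}=1)\\
&\ge p\,q_{a-G}.
\end{align*}
This is Shearer's recursion \cite{Shearer} as an inequality. By induction, all $q_a$ are positive. The numbers $y_a=1-q_{a+1}/q_a$ satisfy $y_a\prod_{i=1}^G(1-y_{a-i})\ge p$ for $a\ge G$. Along a subsequence on which $y_a\to y:=\liminf y_a$, we obtain $p\le y(1-y)^G\le1/T_G$.
\end{proof}

\section{Equilibrium in fast-sensing environment}\label{sec6}
In this section, the payoff is the long-run average reward. We fix $T$ and $0\le\Delta<T$, and let $n\to\infty$ with $n/M\to\lambda\in[0,1)$. Define
\begin{align}
\mu=\frac{T-\Delta+\sqrt{(T-\Delta)^2+4\lambda\Delta T}}2.\label{eq:mu}
\end{align}
Then $\mu=T-\Delta+\lambda\Delta T/\mu$ and $\mu>\lambda T$.

The users' aim is to repopulate each scanned channel as soon as they know about the scan, so that the jammer never finds them concentrated. The \emph{trailing policy} does this in periods of $\ell$ slots, each of which starts afresh with a hop by all users. Fix a small $\epsilon>0$ such that $\alpha=(1+\epsilon)n/(m\mu)<1$ for all large $n$.
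\begin{itemize}
\item For each slot, the users form a \emph{batch} of channels. The first batch of a period contains all channels. The batch of a later slot $t$ consists of the channels on which a user was jammed in slot $t-1$, and the channels that received no seat in their latest batch and were first scanned since then in slot $t-\Delta-1$.
\item In a batch of size $N$, they secretly place \emph{seats} on $\lceil\alpha N\rceil$ uniformly chosen channels. Seats are numbered batch by batch, in random order within a batch.
\item Users who have to hop take, in a fixed order, the lowest-numbered unused seats. A user stays until it is jammed, and its seat then disappears.
\end{itemize}
If the seats run out, the users act arbitrarily until the period ends. Before that there are no collisions, because a channel never holds two seats.

\begin{theorem}\label{thm4}
Against every jamming strategy, the trailing policy has average reward at least
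\begin{align}
R-(1+\epsilon)D/\mu-C/\ell-o(1),
\end{align}
where $o(1)$ does not depend on the jamming strategy.
\end{theorem}
\begin{proof}
Consider one period, given the past. We analyze the system in which users without a seat remain silent. It agrees with the real one until the seats run out. We also tell the jammer whether each scanned channel holds a seat, and the number of that seat. A member of a batch is \emph{explored} when it is first scanned in or after the slot of that batch.

The information given to the jammer determines the batches, which user holds which seat number, and who is jammed. Given this information, the remaining seats of each batch are therefore uniform among its unexplored members. List the members of a batch in order of exploration, using the channel index for ties and for those never explored. The seat indicators then form a uniformly random arrangement.

For a batch with $N$ members and $r$ seats, let $s_j$ count the seats among the first $j$ members. The sequence $(s_j-jr/N)/(N-j)$, $j<N$, is a martingale, and $\mathrm{Var}(s_j)\le jr/N$. Doob's inequality, applied from each end of the list up to its middle, gives $\E\max_j(s_j-jr/N)^2\le16r$. Hence
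\begin{align*}
\E\max_j|s_j-\alpha j|\le1+4\sqrt r=O(\sqrt n).
\end{align*}
Let $\Gamma$ be the sum of these maxima over the batches of the period, so that $\E\Gamma=O(\ell\sqrt n)$.

Each jam removes a different explored seat, and there are at most $m\ell$ explorations. Thus the period has at most $\alpha m\ell+\Gamma$ jams.

It remains to count the seats. Once the batch of slot $t$ is formed, each channel is unexplored in its latest batch, or is explored and holds a seat, or was found without a seat in one of the last $\Delta$ slots. The at most $\Delta m$ explorations of these slots form a contiguous segment of each list. So at most $(1-\alpha)\Delta m+2\Gamma$ channels are of the third kind. The unexplored channels hold at least $\alpha$ times their number, minus $\Gamma$, seats. Hence the number of existing seats is at least
\begin{align*}
\alpha\big(M-(1-\alpha)\Delta m\big)-3\Gamma\ge(1+\epsilon-o(1))n-3\Gamma,
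\end{align*}
where we used $T-\Delta+\alpha\Delta\ge\mu-o(1)$. By Markov's inequality, the seats run out with probability $o(1)$.

Relative to the reward $R$, each jam costs $D$, the hops between periods cost at most $C$ per user, and no user loses more than $D$ in a slot. Dividing by $n\ell$ proves the theorem.
\end{proof}

The next theorem shows that no other use of the sensing information is better. Suppose that
\begin{align}
\mu+\Delta\ge T_\Delta,\label{eq:cond1}
\end{align}
and let $h\le1/(\Delta+1)$ solve $h(1-h)^\Delta=1/(\mu+\Delta)$. Suppose also that
\begin{align}
\frac C{R+L}\ge(1-h)^{-\Delta}-1-\Delta h,\qquad R+C\ge\frac D\mu.\label{eq:cond2}
\end{align}
These two inequalities make voluntary hops and deliberate collisions unprofitable, respectively.

\begin{theorem}\label{thm5}
Under \eqref{eq:cond1} and \eqref{eq:cond2}, coin jamming with parameters $(\Delta,h)$ holds every policy to an average reward of at most $R-D/\mu+o(1)$, where $o(1)$ does not depend on the policy.
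\end{theorem}
\begin{proof}
Here $G=\Delta$ and $\rho=1/(\mu+\Delta)$. In slot $u$, let $N^J_u$ users be jammed, $N^I_u$ be inactive, and $N^H_u$ succeed and then hop. Let $n_u=n-N^I_u$. Throughout, $\mathrm{err}$ denotes a nonnegative random variable with mean $o(n)$, uniformly in the slot and the policy.

Fix $t\ge\Delta$. For $t-\Delta\le u\le t$, let $Y_u$ count the users who transmit in slot $u$ on a channel that is ready at $u$, in the sense of the proof of Lemma~\ref{lem4}. Then $Y_{t-\Delta}=n_{t-\Delta}$.

Let $u<t$. Of the $Y_u$ channels, a $\mathrm{Bin}(Y_u,1-h_u)$ number show tails in slot $u$. Unless there is an overflow, they remain ready, and at most $N^H_u$ of their users leave. The number of newcomers who transmit in slot $u+1$ is
\begin{align*}
w_u=n_{u+1}-n_u+N^J_u+N^H_u.
\end{align*}
Their channels are distinct and determined by $\mathcal D_{u+1}$. By the first part of Lemma~\ref{lem3}, each is ready with conditional probability at least $\Pi_{u+1}$, even given the coins of the others. Hence the number of ready ones stochastically dominates $\mathrm{Bin}(w_u,\Pi_{u+1})$ given $\mathcal D_{u+1}$.

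These binomial variables have standard deviation at most $\sqrt n$, and overflows are negligible by Lemma~\ref{lem4}. Therefore
\begin{align*}
Y_{u+1}\ge(1-h_u)Y_u-N^H_u+\Pi_{u+1}w_u-\mathrm{err}.
\end{align*}
Divide by $\Pi_{u+1}$ and sum over $u$. Since $\Pi_{t-\Delta+j}\ge(1-h)^j\ge1/e$, we obtain $Y_t/\Pi_t\ge n+F_t-B_t-\mathrm{err}$, where
\begin{align*}
B_t=N^I_t+\sum_{j=1}^{\Delta}\big((1-h)^{-j}-1\big)N^H_{t-\Delta-1+j}.
\end{align*}
Apart from overflows, $N^J_t$ is $\mathrm{Bin}(Y_t,h_t)$. As $h_t\Pi_t=\rho_t\le\rho$,
\begin{align}
N^J_t\ge\rho_t(n+F_t)-\rho B_t-\mathrm{err}.\label{eq:jams}
\end{align}

Let $F^*=\Delta n/\mu$. Then $\rho(n+F^*)=n/\mu$, and \eqref{eq:mu} gives $m'=(1+o(1))\rho(M+F^*)$. The ratio $(n+F)/(M+F)$ is nondecreasing in $F$. Hence \eqref{eq:bias} yields
\begin{align*}
\rho_t(n+F_t)&\ge\rho\big(n+\min(F_t,F^*)\big)-o(n)\\
&=n/\mu-\rho(F^*-F_t)^+-o(n).
\end{align*}
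Define the deficit $d_t=\E(n/\mu-N^J_t)^+$. Since $\E(F^*-F_t)^+\le\sum_{i=1}^\Delta d_{t-i}$, \eqref{eq:jams} gives
\begin{align}
(\mu+\Delta)d_t\le\sum_{i=1}^\Delta d_{t-i}+\E B_t+o(n).\label{eq:deficit}
\end{align}

Average \eqref{eq:deficit} over a horizon tending to infinity, and write bars for time averages of expectations. We have $\bar d\ge n/\mu-\bar N^J$ and
\begin{align*}
\sum_{j=1}^\Delta\big((1-h)^{-j}-1\big)=\frac{(1-h)^{-\Delta}-1}h-\Delta=\mu-\frac1h.
\end{align*}
Consequently,
\begin{align}
\mu\bar N^J+\bar N^I+(\mu-1/h)\bar N^H\ge n-o(n).\label{eq:balance}
\end{align}
Since $h\mu=(1-h)^{-\Delta}-\Delta h$, the first inequality of \eqref{eq:cond2} is equivalent to $C\ge(D/\mu)(\mu-1/h)$. The users' total loss per slot relative to $nR$ is $D\bar N^J+(R+C)\bar N^I+C\bar N^H$. By \eqref{eq:cond2} and \eqref{eq:balance}, it is at least $Dn/\mu-o(n)$.
\end{proof}

Together, the two bounds give the main theorem for this environment.

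\begin{theorem}\label{thm6}
Let $\lambda\in[0,1)$, and assume \eqref{eq:cond1} and \eqref{eq:cond2}. For every $\varepsilon>0$ and all large $n$, a trailing policy and coin jamming form an $\varepsilon$-equilibrium with value
\begin{align}
R-\frac{2(R+L+C)}{T-\Delta+\sqrt{(T-\Delta)^2+4\lambda\Delta T}}.
\end{align}
\end{theorem}
\begin{proof}
Choose $\epsilon$ small and $\ell$ large in Theorem~\ref{thm4}, and apply Theorem~\ref{thm5}.
\end{proof}

\begin{remark}
As $\lambda$ grows, $\mu$ does not decrease and $h$ does not increase. So the conditions hold at every load if they hold at $\lambda=0$. For $T=12$, $R=C=5$, and $L=20$, as in \cite{Im}, they hold for $\Delta\le3$, since then $h\le1/8$. At $\lambda=0$, the values for $\Delta=0,1,2,3$ are approximately $2.50$, $2.27$, $2.00$, and $1.67$. The undiscounted single-user MDP gives $R-(R+L)\theta=25/19\approx1.32$.
\end{remark}

\begin{remark}
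For $\Delta\ge1$, the value per user \emph{increases} with the load. In the example above with $\Delta=3$, it rises to about $2.19$ at $\lambda=1/2$. A scan that hits a user becomes known at once, so a crowded network learns about the jammer faster.
\end{remark}

\section{Conclusion}\label{sec7}
We analyzed the anti-jamming game without restricting the users' memory, channel choices, or learning algorithm. When the sensing delay is at least twice the dwell time $K^*+1$ and $T\ge T_{K^*+1}$, the MDP value survives at light load, and coin jamming enforces it. For a jammer that knows only a bound on $K^*$, we found necessary and sufficient conditions in the single-user case. For fast sensing, we obtained the value at every load, together with asymptotically optimal strategies for both sides.

Some cases remain open. Our equilibria require the number of scanned channels to be large, and the trailing policy requires coordination. We have not determined the value for the delays between the two regimes, roughly $K^*<\Delta<2K^*$ when $K^*\ll T$. For a known hopping cost and slow sensing, we also do not know the exact threshold for $T$, which lies between $2K^*+1$ and $\lceil T_{K^*+1}\rceil$.

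\end{document}
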